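\documentclass[a4paper,11pt]{amsart}
\usepackage{amssymb}

\title{Confidence regions of least area for Cauchy distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\def\E{{\mathbb{E}}}
\def\HH{{\mathbb{H}}}
\def\D{{\mathbb{D}}}
\def\T{{\mathbb{T}}}
\def\e{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\begin{abstract}
We determine how small a confidence region for the parameter $\gamma=\mu+i\sigma$ of a Cauchy distribution can be, when size is measured by the hyperbolic area $d\mu\,d\sigma/(4\pi\sigma^2)$.
For every sample size $N$ and every level $1-\alpha$, the maximal expected area of any region is at least $\alpha^{-1/N}-1$.
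An explicit region has exact level $1-\alpha$ and area $\alpha^{-1/(N-d)}-1$, where $0\le d\le 1/2+o(1)$ as $N\to\infty$, uniformly in $0<\alpha<1$.
We also find the exact asymptotics of its error probability.
In particular, Bahadur's Kullback--Leibler exponent is attained at every area, although the Cauchy family is not an exponential family.
\end{abstract}
\maketitle

\section{Introduction}
The Cauchy family has no sufficient statistic of fixed dimension, so the usual route to optimal inference from a finite sample is closed for it.
This paper treats the following question: given $N$ observations and a level $1-\alpha$, how small can a joint confidence region for the location $\mu$ and the scale $\sigma$ be?

Following McCullagh \cite{McC96}, we regard $\gamma=\mu+i\sigma$ as a point of the upper half plane $\HH$.
We measure regions by the hyperbolic area
\[
dm=\frac{d\mu\,d\sigma}{4\pi\sigma^2}.
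\]
Up to a constant factor, this is the only measure that does not depend on the origin and the unit of the data.
It is also the area of the Fisher metric, again up to a factor.

Many procedures have been proposed.
Haas, Bain and Antle \cite{HBA} and Vrbik \cite{Vrbik} used the maximum likelihood estimator, whose density McCullagh \cite{McC96} found in closed form for $N\le4$.
Lawless \cite{Lawless}, Hinkley \cite{Hinkley} and McCullagh \cite{McC92} studied conditional and likelihood methods.
Akaoka, Okamura and Otobe \cite{AOO} obtained a simple disc from the complex geometric mean of the sample.
Its level is asymptotic, and its area exceeds the optimum by a factor that is unbounded in $\gamma$ (see Subsection \ref{sub:discs}).

General theory gives partial information on the optimum.
Invariance describes the form of a best region \cite{Hooper}, but not its size.
Expansions of the expected volume, as in \cite{DD}, keep $\alpha$ fixed.
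For exponentially small $\alpha$ the benchmark is Bahadur's bound, which is expressed by the Kullback--Leibler divergence.
Kester and Kallenberg \cite{KK} showed that point estimators attain it in convex exponential families, and in general do not in curved ones.
For the Cauchy family, Akaoka, Okamura and Otobe \cite{AOO2} proved that the maximum likelihood estimator attains it in the iterated limit where first $N\to\infty$ and then the permitted error tends to zero.

We give an answer that covers all confidence levels at once.
The Kullback--Leibler ball of radius $\tau$ in the Cauchy family has area $s=e^\tau-1$, by the formula in \cite{CN}.
Bahadur's exponent therefore suggests the error probability $(1+s)^{-N}$ for a region of area $s$.
We first show that this is a lower bound for every $N$, with no correction factor.
It holds for regions of any shape, and also for sequential sampling (Theorem \ref{thm:lower}).

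The best region of area $s$ is
\begin{equation}\label{eq:region}
\Omega_s=\{\gamma:\Lambda_X(\gamma)\ge c\},\qquad
\Lambda_X(\gamma)=\frac{\sigma^{N+1}}{\prod_{j=1}^N|X_j-\gamma|^2},
\end{equation}
where $c=c(X)$ is chosen so that $m(\Omega_s)=s$ (Theorem \ref{thm:minimax}).
Let $\alpha_N(s)$ be its error probability.
Our main result, Theorem \ref{thm:main}, is that $(1+s)^N\alpha_N(s)$ converges, uniformly in $0<s<\infty$, to an explicit function that increases from $1$ to $2$.
We also prove convergence of the derivatives, and conclude that the least area at level $1-\alpha$ is
\[
\alpha^{-1/(N-d_N(\alpha))}-1,\qquad d_N(\alpha)\ge0,\qquad
\lim_{N\to\infty}\sup_{0<\alpha<1}d_N(\alpha)=\frac12
\]
(Corollary \ref{cor:half}).
Thus the lower bound is asymptotically attained to within half an observation, however small $\alpha$ is.

The complex geometric mean of \cite{AOO} enters as a holomorphic function of the point subtracted from the data.
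This function lies in a Hardy space, so the inequalities of Ramos and Tilli \cite{RT} and Kulikov \cite{Kul}, which build on the method of Nicola and Tilli \cite{NT}, apply to the likelihood.
The lower bound then follows quickly.
The main work is the upper bound, which requires a moment of order $2N+2$ of the Hardy norm.
Section \ref{sec:aux} collects the auxiliary quantities, Section \ref{sec:finite} treats finite samples, and Section \ref{sec:limit} proves the main result.
Section \ref{sec:examples} contains examples and comparisons.

\section{Auxiliary quantities for the Cauchy likelihood}\label{sec:aux}
Under $P_\gamma$, the observations $X_1,X_2,\dots$ are independent with density $\sigma/(\pi|x-\gamma|^2)$.
Let $\D$ be the unit disc and $\T$ the unit circle.
Integrals and $L^r$ norms on $\T$ refer to the uniform probability measure $d\zeta$.

For a fixed $\gamma_0\in\HH$, the map
\begin{equation}\label{eq:cayley}
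\gamma\longmapsto z=\frac{\gamma-\gamma_0}{\gamma-\bar\gamma_0}
\end{equation}
sends $\HH$ onto $\D$ and $\infty$ to $1$.
It sends $m$ to the measure with Lebesgue density $\pi^{-1}(1-|z|^2)^{-2}$, which we also call $m$.
The law of an observation becomes the law on $\T$ with density
\[
q(z,\zeta)=\frac{1-|z|^2}{|\zeta-z|^2};
\]
see \cite{McC96}.
We will use four known inequalities.

\begin{proposition}\label{prop:known}\leavevmode
\begin{enumerate}
\item \textup{(\cite[Theorem 3.1]{RT})}
Let $f$ be holomorphic on $\D$, let $\beta>1$, and let $v=(1-|z|^2)^\beta|f|^2$ be $m$-integrable.
For every Borel set $E$,
\[
\int_{\D\setminus E}v\,dm\ge(1+m(E))^{1-\beta}\int_\D v\,dm.
\]
\item \textup{(\cite[Theorems 2.1 and 3.1]{Kul})}
Let $0\ne f\in H^2$ and $v=(1-|z|^2)|f|^2$.
On $0<t<\max v$, the function $t\,(1+m\{v>t\})$ is nonincreasing and at most $\|f\|_{H^2}^2$.
\item \textup{(Lebedev--Milin, \cite[\S5.1]{Duren})}
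If $\sum_{k\ge1}|w_k|^2/k<\infty$ and $f=\exp\sum_{k\ge1}w_kz^k/k$, then
$\log\|f\|_{H^2}^2\le\sum_{k\ge1}|w_k|^2/k$.
Equality holds only if $w_k=w_1^k$ for all $k$.
\item \textup{(Sharp Hardy--Littlewood--Sobolev inequality, \cite{Lieb})}
For $n>2$,
\[
\Bigl\|\int_\T|\cdot-\zeta|^{-2/n}f(\zeta)\,d\zeta\Bigr\|_n\le\beta_n\|f\|_{n/(n-1)},
\]
where $\beta_n=\int_\T|1-\zeta|^{-2/n}d\zeta=\Gamma(1-2/n)/\Gamma(1-1/n)^2$.
\end{enumerate}
\end{proposition}

For a probability measure $Q$ on $\T$, put $p_k=\int\zeta^k\,dQ$ and
\[
\phi_Q(z)=-2\int\log|\zeta-z|\,dQ(\zeta)=2\re\sum_{k\ge1}\frac{\bar p_kz^k}{k},\qquad z\in\D.
\]
The integral also defines $\phi_Q$ almost everywhere on $\T$.
There it has mean zero and lies in every $L^r$, $r<\infty$.
We set $W(Q)=\int_\T e^{\phi_Q}d\zeta\ge1$.

Let $n=N+1\ge3$, and let $u=(u_1,\dots,u_n)\in\T^n$ have distinct coordinates.
We use the notation above for the empirical measure of $u$.
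Thus $W(u)$ is the squared $H^2$ norm of the reciprocal geometric mean
$f_u(z)=\prod_j(1-\bar u_jz)^{-1/n}$.
Put
\[
L_u(z)=\prod_{j=1}^nq(z,u_j)=\bigl((1-|z|^2)|f_u(z)|^2\bigr)^n,\qquad Z(u)=\int_\D L_u\,dm.
\]
Since $n\ge3$, both $W(u)$ and $Z(u)$ are finite, and $L_u(z)\to0$ as $|z|\to1$.

Let $g$ be a M\"obius automorphism of $\D$.
For $\zeta,\zeta'\in\T$ we have $|g'(\zeta)|=q(g^{-1}0,\zeta)$, $q(gz,g\zeta)|g'(\zeta)|=q(z,\zeta)$ and $|g\zeta-g\zeta'|^2=|g'(\zeta)g'(\zeta')||\zeta-\zeta'|^2$.
Hence
\begin{equation}\label{eq:cov}
\frac{L_{gu}(gz)}{L_u(z)}=\frac{Z(gu)}{Z(u)}=\frac{W(gu)^n}{W(u)^n}=\frac1{L_u(g^{-1}0)}.
\end{equation}

The function $\log L_u$ is strictly concave along every geodesic; compare \cite{Copas,Severa}.
By \eqref{eq:cov}, it is enough to check this on $z=\tanh(t/2)$.
There $\log q(z,\zeta)=-\log(\cosh t-\re\zeta\,\sinh t)$, which is concave, and strictly so unless $\zeta=\pm1$.
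Thus the maximum point of $L_u$ is its only critical point.
We call $u$ \emph{centred} if this point is $0$, or equivalently if $p_1=0$.
Every $u$ has a centred M\"obius image.

For $s>0$, define $\ell_u(s)$ by $m\{L_u>\ell_u(s)\}=s$, and let $\ell_u(0)=\max L_u$.
This function is continuous, strictly decreasing, and smooth for $s>0$.
We introduce three quantities, which are M\"obius invariant by \eqref{eq:cov}:
\[
K=\frac{W(u)^n}{\max L_u},\qquad
\kappa=\frac{\max L_u}{NZ(u)},\qquad
D(\tau)=n\tau+\log\frac{\ell_u(e^\tau-1)}{\max L_u}.
\]
Proposition \ref{prop:known} (2), applied to $f_u$, and the monotonicity of $\ell_u$ give
\begin{equation}\label{eq:D}
D(0)=0,\qquad 0\le D'\le n,\qquad D\le\log K.
\end{equation}
The integral of $L_u$ over $\{L_u<\ell_u(s)\}$ is $\int_s^\infty\ell_u$.
With $s=e^\tau-1$, a change of variables therefore gives
\begin{equation}\label{eq:tail}
\frac1{Z(u)}\int_{\{L_u<\ell_u(s)\}}L_u\,dm
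=e^{-N\tau}\int_0^\infty\kappa\,e^{D(\tau+v/N)}e^{-v}\,dv.
\end{equation}
The case $\tau=0$ shows that $\kappa\le1$.

From now on, expectations of functions of $u$ are taken with $u_1,\dots,u_n$ independent and uniform.
Let $g_z(w)=(z-w)/(1-\bar zw)$, the involution exchanging $0$ and $z$.
The next identity is a form of the classical agreement between Haar posterior probabilities and coverage probabilities \cite{HB}.

\begin{proposition}\label{prop:transport}
For every measurable $F\ge0$,
\[
\E[F(u)]=\E\Bigl[\frac1{Z(u)}\int_\D F(g_zu)L_u(z)\,dm(z)\Bigr].
\]
\end{proposition}
\begin{proof}
By \eqref{eq:cov}, the right-hand side is $\int\E[F(g_zu)/Z(g_zu)]\,dm(z)$.
The vector $g_zu$ has density $v\mapsto L_v(z)$ on $\T^n$.
So this equals $\int\E[F(u)L_u(z)/Z(u)]\,dm(z)=\E[F(u)]$.
\end{proof}

\begin{proposition}\label{prop:explicit}
For every $N\ge2$, we have $\E[\kappa K]\le2.2\,N^{2/3}$.
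\end{proposition}
\begin{proof}
Put $I_n=\E[W(u)^n/Z(u)]=N\E[\kappa K]$.
Let $n\ge4$ and $u'=(u_1,\dots,u_{n-1})$, and take $F(u)=W(u)^n/Z(u')$.
By \eqref{eq:cov}, $F(g_zu)L_u(z)=W(u)^nL_{u'}(z)/Z(u')$.
Proposition \ref{prop:transport} then shows that $I_n=\E[W(u)^n/Z(u')]$.
Proposition \ref{prop:known} (4), with $f(\zeta)=\prod_{j<n}|\zeta-u_j|^{-2/n}$, gives
\[
\int_\T W(u)^n\,du_n\le\beta_n^nW(u')^{n-1}.
\]
Hence $I_n\le\beta_n^nI_{n-1}$.
The product formula for $\Gamma$ gives $\beta_n=\prod_{j\ge1}\bigl(1+\frac1{jn(jn-2)}\bigr)$.
Since $\sum_{j\ge2}j^{-2}<2/3$,
\[
n\log\beta_n\le\sum_{j\ge1}\frac1{j(jn-2)}\le\frac1{n-2}+\frac2{3(n-1)}.
\]
Summation yields $I_n\le I_3\,(2N/3)(N/2)^{2/3}$ for all $n\ge3$.

Up to order, every triple is a M\"obius image of the cube roots of unity.
For these, $W=\beta_3$ and
\[
Z=\sum_{k\ge0}\frac1{(3k+1)(3k+2)}=\frac\pi{3\sqrt3}.
\]
Thus $I_3=3\sqrt3\,\beta_3^3/\pi<5.16$, and the assertion follows.
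\end{proof}

\section{Lower bound and minimax confidence region}\label{sec:finite}
A region $\Omega$ is a jointly measurable random subset of $\HH$.
It depends on the observations and possibly on an independent randomisation.
It has level $1-\alpha$ if $P_\gamma(\gamma\notin\Omega)\le\alpha$ for all $\gamma$.

\begin{theorem}\label{thm:lower}
Let $0<\alpha<1$, and let $\Omega$ have level $1-\alpha$.
\begin{enumerate}
\item If $\Omega$ is based on $N\ge1$ observations, then
\[
\sup_\gamma\E_\gamma[m(\Omega)]\ge\alpha^{-1/N}-1.
\]
\item If $\Omega$ is based on the observations up to a finite stopping time $T$, and $m(\Omega)\le s$, then
\[
\sup_\gamma\E_\gamma[T]\ge\frac{\log(1/\alpha)}{\log(1+s)}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Use \eqref{eq:cayley} with $\gamma_0=i$.
For $b>0$, give $z$ the prior probability law $\Pi_b=b(1-|z|^2)^{1+b}\,dm$.
After $T$ observations, the posterior density with respect to $m$ has the form $(1-|z|^2)^{T+1+b}|f|^2$, where $f$ is the reciprocal of a polynomial with all its zeros on $\T$.
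By Proposition \ref{prop:known} (1), the posterior probability of $\{\gamma\notin\Omega\}$ is at least $(1+m(\Omega))^{-T-b}$.
Under the joint law, therefore,
\[
\alpha\ge\E\bigl[(1+m(\Omega))^{-T-b}\bigr].
\]
For (1), put $T=N$ and apply Jensen's inequality to $m(\Omega)$.
For (2), replace $m(\Omega)$ by $s$ and apply it to $T$.
Then let $b\to0$.
\end{proof}

The minimax property in the next theorem is of the usual Hunt--Stein type; compare \cite{Hooper}.
We include a direct proof.

\begin{theorem}\label{thm:minimax}
Let $N\ge2$ and $s>0$.
The region $\Omega_s$ of \eqref{eq:region} is compact and geodesically convex, and $\alpha_N(s):=P_\gamma(\gamma\notin\Omega_s)$ does not depend on $\gamma$.
Every region $\Omega$ based on $N$ observations with $m(\Omega)\le s$ satisfies $\sup_\gamma P_\gamma(\gamma\notin\Omega)\ge\alpha_N(s)$.
Moreover, $(1+s)^N\alpha_N(s)$ is nondecreasing in $s$, and
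\begin{equation}\label{eq:finite}
1\le(1+s)^N\alpha_N(s)\le\E[\kappa K]\le2.2\,N^{2/3}.
\end{equation}
\end{theorem}
\begin{proof}
Use \eqref{eq:cayley} with $\gamma_0$ the true parameter.
Let $u_1,\dots,u_N$ be the images of the observations, and let $u_n=1$.
Since $q(z,1)=\im\gamma/\im\gamma_0$, we have $\Lambda_X(\gamma)/\Lambda_X(\gamma_0)=L_u(z)$.
This proves compactness and convexity.
It also shows that $\gamma_0\notin\Omega_s$ if and only if $m\{L_u>1\}>s$.

The points $u_1,\dots,u_N$ are independent and uniform.
A rotation invariant function of $u$ therefore has the same law as if $u_n$ were also uniform and independent.
Proposition \ref{prop:transport} gives
\begin{equation}\label{eq:alpha}
\alpha_N(s)=P\bigl(m\{L_u>1\}>s\bigr)
=\E\Bigl[\frac1{Z(u)}\int_{\{L_u<\ell_u(s)\}}L_u\,dm\Bigr].
\end{equation}
Put $R_N(\tau)=e^{N\tau}\alpha_N(e^\tau-1)$, with $R_N(0)=1$.
By \eqref{eq:tail},
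\begin{equation}\label{eq:RN}
R_N(\tau)=\int_0^\infty h_N(\tau+v/N)\,e^{-v}\,dv,\qquad h_N(\tau):=\E[\kappa e^{D(\tau)}].
\end{equation}
The monotonicity and \eqref{eq:finite} now follow from \eqref{eq:D} and Proposition \ref{prop:explicit}.

It remains to prove minimaxity.
Let $\mu_b+i\sigma_b$ have the law $\Pi_b$ of the preceding proof.
In the disc it can be realised as $(1-U^{1/b})^{1/2}\zeta$, with $U$ and $\zeta$ independent and uniform on $(0,1)$ and $\T$.
Then, almost surely, $\sigma_b\to0$ and $\mu_b$ has a finite limit as $b\to0$.

Write $X_j=\mu_b+\sigma_bY_j$, where $Y$ is an independent standard Cauchy sample.
In the coordinate $w=(\gamma-\mu_b)/\sigma_b$, which preserves $m$, the posterior density is proportional to
\[
\Lambda_Y(w)\,(\im w)^b\,|\mu_b+i+\sigma_bw|^{-2-2b}.
\]
This converges pointwise to a positive multiple of $\Lambda_Y$.
For $b\le1/2$ it is dominated by $\Lambda_Y(w)(1+\im w)^{1/2}$.
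That function is $m$-integrable, because the corresponding Lebesgue density is $O(|w-Y_j|^{N-3})$ near $Y_j$ and $O(|w|^{-N-1/2})$ at infinity.
So the posterior converges in total variation to the normalisation of $\Lambda_Y\,dm$.

For every $b$, the maximal error probability of $\Omega$ is at least the expectation of the least posterior mass outside a set of area at most $s$.
By bounded convergence, this expectation tends to the right-hand side of \eqref{eq:alpha}.
\end{proof}

\section{Limit theorem and least area}\label{sec:limit}
We now find the limit of \eqref{eq:RN}.
For $k\ge2$ and $x=1-e^{-\tau}$, put
\begin{equation}\label{eq:ak}
a_k(\tau)=\frac{kx^{k-1}-(k-1)x^k}{k^2},\quad\text{so that}\quad
a_k'(\tau)=\frac{k-1}{k}\,x^{k-2}(1-x)^2.
\end{equation}
Each $a_k$ increases from $0$ to $k^{-2}$.
We also put $V_n=\sum_{k\ge2}n|p_k(u)|^2/k^2$.

The first lemma removes the power of $N$ from Proposition \ref{prop:explicit}.
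Its proof separates a Gaussian range from a large deviation range, as is usual for Laplace approximations \cite{Bolt}.
Two further difficulties arise here: the M\"obius group is not compact, and $W$ is unbounded.

\begin{lemma}\label{lem:moment}
There is $\theta>1$ such that $\limsup_{n\to\infty}\E[\kappa K^\theta]<\infty$.
\end{lemma}
\begin{proof}
Let $A=\{|p_1|\le n^{-1/2}\}$, $b=11/10$ and $W_b=\int_\T e^{b\phi}d\zeta$.
Then $1\le W^b\le W_b$.
Throughout, $n$ is large and constants do not depend on $n$.

\emph{Step 1: reduction to the event $A$.}
Proposition \ref{prop:transport} gives $\E[K^\theta;A]=\E[K^\theta\omega]$, where
\[
\omega(u)=\frac1{Z(u)}\int_\D1_A(g_zu)L_u(z)\,dm(z).
\]
As $A$ is rotation invariant, $\omega$ is M\"obius invariant.
To bound it below we may thus take $u$ centred.
Let $|z|\le1/(4\sqrt n)$.
For $\zeta\in\T$ we have $|g_z\zeta+\zeta|\le2|z|/(1-|z|)\le n^{-1/2}$, so $g_zu\in A$.
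Also $|\phi_u(z)|\le|z|^2/(1-|z|)$, so $\log L_u(z)\ge-4n|z|^2\ge-1/4$.
These $z$ fill an area of at least $1/(16n)$.
Hence $\omega\ge e^{-1/4}N\kappa/(16n)\ge\kappa/32$.
Since $\max L_u\ge L_u(0)=1$ for every $u$,
\begin{equation}\label{eq:step1}
\E[\kappa K^\theta]\le32\,\E[W^{\theta n};A].
\end{equation}

\emph{Step 2: large values of $W_b$.}
Divide $\T$ into $13$ equal arcs, and let $\zeta_0$ be the midpoint of one of them.
If $|u_j-\zeta_0|<1/2$, then $\re(u_j\bar\zeta_0)>7/8$.
On $A$, the proportion of such $j$ is therefore at most $\frac8{15}(1+|p_1|)\le\frac35$.
Every other $u_j$ is at distance at least $1/4$ from the arc.
With $l=\lceil3n/5\rceil$, we obtain on $A$
\[
W_b\le13\cdot16^b\max_{|J|=l}\int_\T\prod_{j\in J}|\zeta-u_j|^{-2b/n}\,d\zeta.
\]
Let $M=\lceil bn\rceil$, and let $\zeta_1,\dots,\zeta_M$ be further independent uniform points.
There are at most $2^n$ sets $J$, so
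\[
\E[W_b^M;A]\le C^n\,\E\Bigl[\prod_{i\le M}\prod_{j\le l}|\zeta_i-u_j|^{-2b/n}\Bigr].
\]
Consider the complete bipartite graph on these $M+l$ points.
By symmetry, each edge lies in a uniformly chosen spanning tree with probability $(M+l-1)/(Ml)$.
The product above is therefore the geometric mean, over all spanning trees $\mathcal T$, of
\[
\prod_{(i,j)\in\mathcal T}|\zeta_i-u_j|^{-\lambda},\qquad\lambda=\frac{2bMl}{n(M+l-1)}.
\]
Here $\lambda\to0.854\ldots<1$.
Integrating out leaves one at a time, we find that each tree product has expectation $(\int_\T|1-\zeta|^{-\lambda}d\zeta)^{M+l-1}$.
The inequality of arithmetic and geometric means now gives $\E[W_b^M;A]\le C_1^n$ for some $C_1>1$.
With $B=C_1^{10}$, we conclude that
\begin{equation}\label{eq:step2}
\E[W^{bn};A,\,W_b>B]\le B^{-(M-n)}\E[W_b^M;A]\le1.
\end{equation}

\emph{Step 3: small $\phi$.}
We have $e^t\le1+t+t^2/2+|t|^3e^t$ for all real $t$.
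H\"older's inequality with exponents $11$ and $b$ gives
\begin{equation}\label{eq:taylor}
W-1\le\sum_{k\ge1}\frac{|p_k|^2}{k^2}+W_b\,\|\phi\|_{33}^3.
\end{equation}
Expanding the power shows that $\E[(n|p_k|^2)^r]\le r!$ for integers $r\ge0$.
Hence $\E[e^{tn|p_k|^2}]\le(1-t)^{-1}$ for $0\le t<1$.
Since $w:=\sum_{k\ge2}k^{-2}<2/3$, convexity gives $\E[e^{3V_n/2}]\le(1-3w/2)^{-1}$.

For each $\zeta$, the value $\phi(\zeta)$ is an average of independent, identically distributed, mean zero variables with all moments finite.
The Marcinkiewicz--Zygmund inequality gives $\E\|\phi\|_{33}=O(n^{-1/2})$.
Changing one $u_j$ changes $\|\phi\|_{33}$ by $O(1/n)$.
By the bounded differences inequality \cite{McD}, there is $c>0$ for which $\E[\exp(cn\|\phi\|_{33}^2)]$ is bounded.

Fix $\delta=8c/(33B)$.
On the event where $A$ holds, $W_b\le B$ and $\|\phi\|_{33}\le\delta$, inequality \eqref{eq:taylor} gives
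$n\log W\le1+V_n+B\delta n\|\phi\|_{33}^2$.
H\"older's inequality with exponents $15/11$ and $15/4$ yields
\begin{equation}\label{eq:step3}
\E[W^{bn};A,\,W_b\le B,\,\|\phi\|_{33}\le\delta]=O(1).
\end{equation}

\emph{Step 4: the remaining range.}
The map $Q\mapsto\phi_Q$ is continuous from the weak topology to $L^{33}$, because the kernel $\log|1-\zeta|$ is an $L^{33}$ limit of trigonometric polynomials.
By Fatou's lemma, the sets
\[
F_\eta=\{Q:W_b(Q)\le B,\ \|\phi_Q\|_{33}\ge\delta,\ |p_1(Q)|\le\eta\},\qquad\eta\ge0,
\]
are compact.
On them $W\le B$, and $W$ is continuous by uniform integrability.

Let $H(Q)$ be the relative entropy of $Q$ with respect to $d\zeta$.
For $r<1$, the variational inequality for entropy and Proposition \ref{prop:known} (3) give
\[
H(Q)\ge\int\phi_Q(r\zeta)\,dQ(\zeta)-\log\int_\T e^{\phi_Q(r\zeta)}d\zeta
\ge\sum_{k\ge1}(2r^k-r^{2k})\frac{|p_k|^2}k.
\]
Letting $r\to1$, we recover the logarithmic Hardy--Littlewood--Sobolev inequality $H(Q)\ge\sum|p_k|^2/k$; see \cite{CL}.

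If $Q\in F_0$, then $p_1=0$ and some $p_k\ne0$.
When $H(Q)<\infty$, Proposition \ref{prop:known} (3) is therefore strict, and $\log W(Q)<H(Q)$.
The last inequality is trivial when $H(Q)=\infty$.
Thus the upper semicontinuous function $\log W-H$ is negative on $F_0$.
By compactness, its supremum on $F_\eta$ is negative for some $\eta>0$.
Since $W\le B$ there, the same holds for $\theta\log W-H$ with some $\theta\in(1,b]$.

Let $Q_u$ be the empirical measure of $u$.
Sanov's theorem and the upper bound in Varadhan's lemma \cite[\S\S4.3 and 6.2]{DZ} show that $\E[W^{\theta n};Q_u\in F_\eta]\to0$.
For $n\ge\eta^{-2}$, this event and those in \eqref{eq:step2} and \eqref{eq:step3} cover $A$.
The lemma follows from \eqref{eq:step1}.
\end{proof}

The second lemma is deterministic.

\begin{lemma}\label{lem:expansion}
Let $\tau_0>0$, let $u$ be centred, and put $\e=\sum_{k\ge2}k^{-4}|p_k|$.
There is a constant $C$, depending only on $\tau_0$, such that for $0<\tau\le\tau_0$,
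\[
\Bigl|D'(\tau)-n\sum_{k\ge2}a_k'(\tau)|p_k|^2\Bigr|\le Cn\e^3
\qquad\text{and}\qquad D'(\tau)\le C\log K.
\]
\end{lemma}
\begin{proof}
On bounded intervals, $a_k$, $a_k'$ and $a_k''$ are $O(k^{-8})$.
Since $0\le D'\le n$, it suffices to prove the first estimate for small $\e$.

Use the coordinates $\xi=-\log(1-|z|^2)$ and $\vartheta=\arg z$.
Then $dm=e^\xi d\xi\,d\vartheta/(2\pi)$ and $-\frac1n\log L_u=\xi-\phi$, where
\[
\phi(\xi,\vartheta)=\sum_{k\ge2}\frac2k(1-e^{-\xi})^{k/2}\re(\bar p_ke^{ik\vartheta}).
\]
For $0<\xi\le4\tau_0$ and $0\le j\le3$, we have $|\partial_\xi^j\phi|\le C\e\,\xi^{1-j}$.
So for $0<t\le2\tau_0$, the equation $\xi-\phi(\xi,\vartheta)=t$ has a solution $\xi(t,\vartheta)\in(t/2,2t)$.
It is unique because $L_u$ decreases along rays.
Writing $\langle\cdot\rangle$ for the mean over $\vartheta$, we have
\[
y(t):=1+m\{L_u>e^{-nt}\}=\langle e^{\xi}\rangle,\qquad
y'(t)=\Bigl\langle\frac{e^\xi}{1-\partial_\xi\phi(\xi,\vartheta)}\Bigr\rangle.
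\]
Let $\phi,\phi',\phi''$ now denote the values of $\phi$ and its $\xi$-derivatives at $(t,\vartheta)$.
Taylor's formula gives, uniformly in $t$ and $\vartheta$,
\[
\xi=t+\phi+\phi\phi'+O(\e^3t),\qquad
\partial_\xi\phi(\xi,\vartheta)=\phi'+\phi\phi''+O(\e^3).
\]
Since $\langle\phi\rangle=\langle\phi'\rangle=0$, it follows that
\begin{align*}
y'(t)&=e^t\bigl\langle1+\tfrac12\phi^2+2\phi\phi'+\phi'^2+\phi\phi''\bigr\rangle+O(\e^3)\\
&=e^t+\tfrac12\bigl(e^t\langle\phi^2\rangle\bigr)''+O(\e^3).
\end{align*}
By Parseval's identity and \eqref{eq:ak}, $\frac12(e^t\langle\phi^2\rangle)'=e^tS(t)$, where $S=\sum_{k\ge2}a_k|p_k|^2$.
The functions $S,S',S''$ are $O(\e^2)$, and $S(0)=0$, $y(0)=1$.
Hence
\[
y=e^t(1+S)+O(\e^3),\qquad y'/y=1+S'+O(\e^3).
\]
For $\tau=\log y(t)$ we have $D(\tau)=n(\tau-t)$ and $\tau-t=O(\e^2)$, and these $\tau$ cover $(0,\tau_0]$.
Therefore $D'(\tau)=n(1-y/y')=nS'(\tau)+O(n\e^3)$.
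This is the first estimate.

As $\e<1/10$, the first estimate implies $D'\le Cn\e^2$.
On $\T$ we have $|p_k|/k\le\|\phi\|_1$, so $\e\le\|\phi\|_1/4$.
Since $\phi$ has mean zero,
\[
W-1=\int_\T(e^\phi-1-\phi)\,d\zeta\ge\frac12\int_\T\phi_+^2\,d\zeta\ge\frac18\|\phi\|_1^2\ge2\e^2.
\]
Thus $\log K=n\log W\ge n\e^2$, which gives the second estimate.
\end{proof}

Let $E_2,E_3,\dots$ be independent exponential variables of mean one, and put $\Xi(\tau)=\sum_{k\ge2}a_k(\tau)E_k$.

\begin{lemma}\label{lem:clt}
As $n\to\infty$, the following hold.
\begin{enumerate}
\item $\log K\le V_n+o_P(1)$, and $V_n\to\sum_{k\ge2}E_k/k^2$ in law.
\item If $\tau_n>0$ and $\tau_n\to\tau\in[0,\infty)$, then $(\kappa,D(\tau_n),D'(\tau_n))$ converges in law to $(1,\Xi(\tau),\Xi'(\tau))$.
\end{enumerate}
\end{lemma}
\begin{proof}
By the central limit theorem, any finitely many of the $\sqrt n\,p_k$ converge jointly to independent standard complex normal variables.
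Also $\E[n|p_k|^2]=1$.
So series in the $n|p_k|^2$ with summable coefficients converge jointly in law to the corresponding series in the $E_k$.

For $|z|\le1/2$,
\begin{equation}\label{eq:lan}
\tfrac1n\log L_u(z)=-|z|^2+2\re(\bar p_1z)+O(|p_2||z|^2+|z|^3).
\end{equation}
Taking $z=p_1$ gives $\log\max L_u\ge n|p_1|^2+o_P(1)$.
With $b=11/10$, Jensen's inequality gives
\[
\E[W_b]=\Bigl(\int_\T|1-\zeta|^{-2b/n}d\zeta\Bigr)^n\le\Bigl(\int_\T|1-\zeta|^{-2b/3}d\zeta\Bigr)^3<\infty.
\]
Since $\|\phi\|_{33}=O_P(n^{-1/2})$, inequality \eqref{eq:taylor} yields $n\log W\le n|p_1|^2+V_n+o_P(1)$.
This proves (1).

By \eqref{eq:lan}, $L_u<1$ on the circle $|z|=r/\sqrt n$ with probability close to one when $r$ and then $n$ are large.
By concavity, the maximum point $\hat z$ is $O_P(n^{-1/2})$.
The vector $\hat u=-g_{\hat z}u$ is centred.
For $\zeta\in\T$ and $|z|\le1/2$, we have $-g_z\zeta=\zeta e^{i\psi}$, with $\psi$ real and $i\psi=\bar z\zeta-z\bar\zeta+O(|z|^2)$.
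Hence, when $|\hat z|\le1/2$,
\[
|p_k(\hat u)-p_k(u)|\le k|\hat z|\bigl(|p_{k-1}(u)|+|p_{k+1}(u)|\bigr)+Ck^2|\hat z|^2.
\]
It follows that $\sum_{k\ge2}k^{-4}|p_k(\hat u)-p_k(u)|=O_P(1/n)$ and $\e(\hat u)=O_P(n^{-1/2})$.
Lemma \ref{lem:expansion}, applied to $\hat u$, gives
\[
\sup_{0<\tau\le\tau_0}\Bigl|D'(\tau)-\sum_{k\ge2}a_k'(\tau)\,n|p_k(u)|^2\Bigr|=o_P(1).
\]
Together with $D(0)=0$, this proves the convergence of $(D(\tau_n),D'(\tau_n))$.

Finally, take $\tau=0$ in \eqref{eq:tail} and split the integral at $v=\sqrt N$.
Lemma \ref{lem:expansion} and \eqref{eq:D} give $1\le1/\kappa\le K^{C/\sqrt N}+Ke^{-\sqrt N}$.
As $K=O_P(1)$, we get $\kappa\to1$ in probability.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
As $N\to\infty$, uniformly in $0<s<\infty$,
\[
(1+s)^N\alpha_N(s)\longrightarrow
\prod_{k=2}^\infty\Bigl(1-\frac{kx^{k-1}-(k-1)x^k}{k^2}\Bigr)^{-1},\qquad x=\frac s{1+s}.
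\]
The limit increases from $1$ to $2$ as $s$ goes from $0$ to $\infty$.
The first derivatives converge uniformly on $0<s\le s_0$, for every $s_0$.
In particular, there is an absolute constant $C$ such that
\[
(1+s)^{-N}\le\alpha_N(s)\le C(1+s)^{-N}\qquad\text{for all }N\ge2,\ s>0.
\]
\end{theorem}
\begin{proof}
In the variable $\tau=\log(1+s)$, the product is
\[
R(\tau):=\prod_{k\ge2}(1-a_k(\tau))^{-1}=\E[e^{\Xi(\tau)}].
\]
It increases from $1$ to $\prod_{k\ge2}(1-k^{-2})^{-1}=2$, and $R'=\E[\Xi'e^\Xi]$.

Since $\kappa\le1$, Lemma \ref{lem:moment} shows that the variables $\kappa K(1+\log K)$, for large $n$, are uniformly integrable.
By \eqref{eq:D} we may differentiate under the expectation to get $h_N'=\E[\kappa D'e^D]$.
On $(0,\tau_0]$, both $\kappa e^D$ and $\kappa D'e^D$ are at most $C\kappa K(1+\log K)$, by \eqref{eq:D} and Lemma \ref{lem:expansion}.
Lemma \ref{lem:clt} (2) thus gives $h_N\to R$ and $h_N'\to R'$ uniformly on $(0,\tau_0]$.
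In the same way, Lemma \ref{lem:clt} (1) gives
\begin{equation}\label{eq:two}
\limsup_{N\to\infty}\E[\kappa K]\le\E\Bigl[\exp\sum_{k\ge2}E_k/k^2\Bigr]=2.
\end{equation}

For $\tau\ge\tau_0$ we have $h_N(\tau_0)\le h_N(\tau)\le\E[\kappa K]$, and $R(\tau_0)\to2$ as $\tau_0\to\infty$.
Hence $h_N\to R$ uniformly on $(0,\infty)$.
As $R$ is bounded and uniformly continuous, \eqref{eq:RN} gives $R_N\to R$ uniformly.

Next, $R_N'(\tau)=\int_0^\infty h_N'(\tau+v/N)e^{-v}dv$.
The range $v>N$ contributes at most $n\E[\kappa K]e^{-N}$.
So $R_N'\to R'$ uniformly on bounded intervals.
The last assertion follows from \eqref{eq:finite} and \eqref{eq:two}.
\end{proof}

By \eqref{eq:alpha}, $\alpha_N$ decreases continuously and strictly from $1$ to $0$.
Let $s_N(\alpha)$ be its inverse.
By Theorem \ref{thm:minimax}, this is the least $s$ for which a region of level $1-\alpha$ and area at most $s$ exists.

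\begin{corollary}\label{cor:half}
For $N\ge2$, define $d_N(\alpha)$ by
\[
s_N(\alpha)=\alpha^{-1/(N-d_N(\alpha))}-1.
\]
Then $d_N(\alpha)\ge0$, and $\sup_{0<\alpha<1}d_N(\alpha)\to1/2$ as $N\to\infty$.
For each fixed $\alpha$, we have $d_N(\alpha)\to1/2$.
\end{corollary}
\begin{proof}
With $\tau=\log(1+s_N(\alpha))$, we have $d_N(\alpha)=\tau^{-1}\log R_N(\tau)\ge0$.
By Theorem \ref{thm:main}, $\tau^{-1}\log R_N(\tau)\to\tau^{-1}\log R(\tau)$ uniformly on $(0,\infty)$.
For $\tau\le1$ this uses $R_N(0)=1$ and the convergence of the derivatives.

From $a_2\le x/2$ and $a_k\le k^{-2}$, we get
\begin{align*}
(\log R)'=\sum_{k\ge2}\frac{a_k'}{1-a_k}
&\le(1-x)^2\Bigl(\frac12+\sum_{j\ge1}\Bigl(2^{-j-1}+\frac{j+2}{j+3}\Bigr)x^j\Bigr)\\
&\le(1-x)^2\sum_{j\ge0}\frac{j+1}2x^j=\frac12,
\end{align*}
with equality at $\tau=0$.
Thus the supremum of $\tau^{-1}\log R(\tau)$ is $1/2$, and this is its limit as $\tau\to0$.
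For fixed $\alpha$ we have $\tau\le N^{-1}\log(C/\alpha)\to0$.
\end{proof}

\begin{corollary}\label{cor:size}
Let $s>0$, $0<\alpha<1$ and $\nu=\log(1/\alpha)/\log(1+s)$.
If $\nu$ exceeds an absolute constant, the least sample size admitting a region of level $1-\alpha$ and area at most $s$ is $\lceil\nu\rceil$ or $\lceil\nu\rceil+1$.
No sequential procedure has maximal expected sample size below $\nu$.
\end{corollary}
\begin{proof}
Theorem \ref{thm:lower} gives the lower bounds.
For large $N$, Corollary \ref{cor:half} gives $\alpha_N(s)\le(1+s)^{-(N-1)}$ for all $s$.
\end{proof}

\section{Examples and comparisons}\label{sec:examples}

\subsection{Two observations}
For $N=2$, the region is $\{\sigma^3\ge c\,|X_1-\gamma|^2|X_2-\gamma|^2\}$.
The computation for the cube roots of unity in Proposition \ref{prop:explicit} gives
\[
1\le(1+s)^2\alpha_2(s)\le2.58,\qquad
\alpha_2(s)=1-\frac{3\sqrt3}\pi s+o(s)\quad(s\to0).
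\]
Hence $d_2(\alpha)\to2-3\sqrt3/\pi=0.346\ldots$ as $\alpha\to1$.

\subsection{Likelihood regions}
The function $\Lambda_X$ is proportional to the likelihood multiplied by $\sigma$, as if $\infty$ had been added to the sample.
If this factor is omitted, the level set of area $s$ is described by $L_u$ with $N$ independent uniform points instead of $N+1$.
By \eqref{eq:alpha}, its error probability is $\alpha_{N-1}(s)$ for $N\ge3$.
So the likelihood region of prescribed area wastes exactly one observation, at every area.

\subsection{Discs}\label{sub:discs}
Let $\vartheta=\arg\gamma$.
For fixed $\alpha$, the disc of \cite{AOO} has squared Euclidean radius asymptotic to $2\vartheta(\pi-\vartheta)|\gamma|^2\log(1/\alpha)/N$.
Its hyperbolic area, divided by $s_N(\alpha)$, therefore converges in probability to
\[
\frac{\vartheta(\pi-\vartheta)}{2\sin^2\vartheta}.
\]
This is at least $\pi^2/8$, and it tends to infinity with $|\mu|/\sigma$.

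No choice of centre lets a disc attain the exponent of Theorem \ref{thm:main}, as the standard two-point argument shows.
Put $\rho^2=s/(1+s)$.
A hyperbolic disc of area $s$ cannot contain both points $\pm r\in\D$ when $r>\rho$.
Apply Chernoff's theorem to this symmetric pair (compare \cite{NO}), and let $r\downarrow\rho$.
The maximal error probability of the disc then has exponent at most
\[
-\log\int_\T\sqrt{q(\rho,\zeta)q(-\rho,\zeta)}\,d\zeta
=\log(1+s)-\log\int_\T\frac{d\zeta}{|1-\rho^2\zeta^2|}<\log(1+s).
\]
Thus, at a fixed area, every disc has exponentially larger maximal error probability than $\Omega_s$.

\subsection{Remark about calibration}
Since $\alpha_N(s)$ does not depend on $\gamma$, it can be computed from standard Cauchy samples, or bounded by \eqref{eq:finite}.
Alternatively, one may choose $c$ in \eqref{eq:region} so that the region $\Omega$ carries the fraction $1-\alpha$ of $\Lambda_X\,dm$, as in the conditional approach of \cite{Lawless}.
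Its level is then exact by Proposition \ref{prop:transport}.
Proposition \ref{prop:known} (1) and \eqref{eq:tail} give, for every sample with distinct values,
\[
\alpha^{-1/N}\le1+m(\Omega)\le(\kappa K/\alpha)^{1/N}.
\]
By Jensen's inequality and \eqref{eq:two}, its expected area is at most $((2+o(1))/\alpha)^{1/N}-1$, uniformly in $\alpha$.

The constant in Theorem \ref{thm:main} and the threshold in Corollary \ref{cor:size} are not explicit, because Step 4 of Lemma \ref{lem:moment} uses compactness.
We have not decided whether $d_N(\alpha)\le1$ for all $N\ge2$ and all $\alpha$.

\begin{thebibliography}{99}

\bibitem{AOO} Y.~Akaoka, K.~Okamura, and Y.~Otobe, \emph{Confidence disc and square for Cauchy distributions}, arXiv:2104.06124.

\bibitem{AOO2} Y.~Akaoka, K.~Okamura, and Y.~Otobe, \emph{Bahadur efficiency of the maximum likelihood estimator and one-step estimator for quasi-arithmetic means of the Cauchy distribution}, Ann. Inst. Statist. Math. \textbf{74} (2022); arXiv:2104.06112.

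\bibitem{Bolt} E.~Bolthausen, \emph{Laplace approximations for sums of independent random vectors}, Probab. Theory Related Fields \textbf{72} (1986), 305--318.

\bibitem{CL} E.~Carlen and M.~Loss, \emph{Competing symmetries, the logarithmic HLS inequality and Onofri's inequality on $S^n$}, Geom. Funct. Anal. \textbf{2} (1992), 90--104.

\bibitem{CN} F.~Chyzak and F.~Nielsen, \emph{A closed-form formula for the Kullback--Leibler divergence between Cauchy distributions}, arXiv:1905.10965.

\bibitem{Copas} J.~B. Copas, \emph{On the unimodality of the likelihood for the Cauchy distribution}, Biometrika \textbf{62} (1975), 701--704.

\bibitem{DD} G.~S. Datta and T.~J. DiCiccio, \emph{On expected volumes of multidimensional confidence sets associated with the usual and adjusted likelihoods}, J. R. Stat. Soc. Ser. B \textbf{63} (2001), 691--703.

\bibitem{DZ} A.~Dembo and O.~Zeitouni, \emph{Large deviations techniques and applications}, 2nd ed., Springer, 1998.

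\bibitem{Duren} P.~L. Duren, \emph{Univalent functions}, Springer, 1983.

\bibitem{HBA} G.~Haas, L.~Bain, and C.~Antle, \emph{Inferences for the Cauchy distribution based on maximum likelihood estimators}, Biometrika \textbf{57} (1970), 403--408.

\bibitem{Hinkley} D.~V. Hinkley, \emph{Likelihood inference about location and scale parameters}, Biometrika \textbf{65} (1978), 253--261.

\bibitem{Hooper} P.~M. Hooper, \emph{Invariant confidence sets with smallest expected measure}, Ann. Statist. \textbf{10} (1982), 1283--1294.

\bibitem{HB} R.~B. Hora and R.~J. Buehler, \emph{Fiducial theory and invariant estimation}, Ann. Math. Statist. \textbf{37} (1966), 643--656.

\bibitem{KK} A.~D.~M. Kester and W.~C.~M. Kallenberg, \emph{Large deviations of estimators}, Ann. Statist. \textbf{14} (1986), 648--664.

\bibitem{Kul} A.~Kulikov, \emph{Functionals with extrema at reproducing kernels}, Geom. Funct. Anal. \textbf{32} (2022), 938--949; arXiv:2203.12349.

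\bibitem{Lawless} J.~F. Lawless, \emph{Conditional confidence interval procedures for the location and scale parameters of the Cauchy and logistic distributions}, Biometrika \textbf{59} (1972), 377--386.

\bibitem{Lieb} E.~H. Lieb, \emph{Sharp constants in the Hardy--Littlewood--Sobolev and related inequalities}, Ann. of Math. \textbf{118} (1983), 349--374.

\bibitem{McC92} P.~McCullagh, \emph{Conditional inference and Cauchy models}, Biometrika \textbf{79} (1992), 247--259.

\bibitem{McC96} P.~McCullagh, \emph{M\"obius transformation and Cauchy parameter estimation}, Ann. Statist. \textbf{24} (1996), 787--808.

\bibitem{McD} C.~McDiarmid, \emph{On the method of bounded differences}, Surveys in Combinatorics, Cambridge University Press, 1989, 148--188.

\bibitem{NT} F.~Nicola and P.~Tilli, \emph{The Faber--Krahn inequality for the short-time Fourier transform}, Invent. Math. \textbf{230} (2022), 1--30.

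\bibitem{NO} F.~Nielsen and K.~Okamura, \emph{On $f$-divergences between Cauchy distributions}, arXiv:2101.12459.

\bibitem{RT} J.~P.~G. Ramos and P.~Tilli, \emph{A Faber--Krahn inequality for wavelet transforms}, Bull. Lond. Math. Soc. \textbf{55} (2023); arXiv:2205.07998.

\bibitem{Severa} P.~\v{S}evera, \emph{The geometry of the maximum likelihood of Cauchy-like distributions}, arXiv:2311.07165.

\bibitem{Vrbik} J.~Vrbik, \emph{Accurate confidence regions based on MLEs}, Adv. Appl. Stat. \textbf{32} (2013), 33--56.

\end{thebibliography}
\end{document}
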